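# Exact error exponents for the adaptive simulated annealing algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive simulated annealing algorithm of Gong, Liu and Qian minimizes an expectation on a finite set. Its $n$th step is a Metropolis move for the mean of the first $K(n)$ observations. We determine the exponential order of its error under logarithmic cooling. If the observations are integrable and the cooling constant exceeds Hajek's, the error almost surely has the noiseless exponent, however slowly $K(n)$ diverges. For i.i.d. observation vectors with a density and all exponential moments, and regularly growing $K(n)$, we find the exact decay rate of the probability that a speed $n^{-a}$ is missed, for all but countably many $a$. For such observations we also find the exact exponent of the mean error when $K(n)\sim\kappa\log n$. Above Hajek's constant, the mean error has the noiseless exponent if and only if $K(n)/\log n\to\infty$.

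*MSC:* 60F10; 60J10; 65C05

*Keywords:* Simulated annealing; Adaptive algorithm; Random energy; Large deviations; Sample size

## 1. Introduction

In clustering, learning and simulation, the function to be minimized is often an expectation $U(x)=\mathbf E\,U_1(x)$ which can only be sampled. A search method then makes two errors, one from its limited running time and one from its limited sample. In simulated annealing the two interact, since a sampling error may deepen a well until the chain can no longer leave it. We compute the effect of this interaction for the algorithm of Gong et al. (2001).

For a known energy, the cooling schedules that converge were characterized by Hajek (1988). Rates were obtained by Chiang and Chow (1988), Holley and Stroock (1988) and Catoni (1992), among others. Frigerio and Grillo (1993) and Löwe (1996) allowed the energy to vary slowly in time.

Annealing with fresh noise at every step was studied by Gelfand and Mitter (1989) and Gutjahr and Pflug (1996). Bouttier and Gavra (2019) proved upper bounds on its error for batches of polynomial size. Fox and Heine (1995) proved convergence for a search that accumulates its observations, and Shah (2020) gave regret bounds for modified algorithms using running means of sub-Gaussian observations. These results on noisy annealing give sufficient conditions or upper bounds.

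Large deviation rates are known when the sample mean is minimized exactly (Kleywegt et al., 2002; Glynn and Juneja, 2004). Royset and Szechtman (2013) balance the sampling error against the error of a solver whose rate of convergence is given. In our problem the rate of the solver is itself a discontinuous function of the sample.

We now describe the algorithm. Let $\mathbf X$ be a set of $N$ points and $q_0$ an irreducible reversible transition matrix on it. Write $x\sim y$ if $x\ne y$ and $q_0(x,y)>0$. Paths, neighbours and components refer to this graph. The observations $U_1,U_2,\ldots$ are random vectors in $\mathbb R^{\mathbf X}$, defined on $(\Omega,\mathscr F,\mathbf P)$. For each $x$, the variables $U_k(x)$ are i.i.d. and integrable with mean $U(x)$. Put $S_k=k^{-1}\sum_{j\le k}U_j$.

Throughout, $K(n)$ is a nondecreasing sequence of positive integers tending to infinity, and

$$\beta_n\ge0,\qquad \beta_n/\log n\to1/c,\qquad 0<c<\infty. \tag{1.1}$$

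Given $\omega$, the algorithm is the Markov chain $(Y_n)$, with a fixed starting point and law $Q_\omega$, such that for $y\neq x$

$$Q_\omega(Y_n=y\mid Y_{n-1}=x)=q_0(x,y)\exp\{-\beta_n(S_{K(n)}(y)-S_{K(n)}(x))^+\}. \tag{1.2}$$

Fix $\delta>0$ for which $A=\{x:U(x)>\min U+\delta\}$ is not empty, and set

$$p_n(\omega)=Q_\omega(Y_n\in A),\qquad \Delta=\min_AU-\min U>\delta .$$

Let $m$ be the Holley–Stroock constant of $U$. Gong et al. (2001) assume finite variances and $c>m$. For some $\eta\in(m/c,1)$ they also require $1-K(n-1)/K(n)=O(n^{-\eta})$ and $\sum n^\eta/K(n)<\infty$, so $K(n)$ must grow faster than $n$. Their theorem states that, for large $n$,

$$\mathbf P\{p_n<C_1n^{-\delta/4c}+C_{2,\varepsilon}n^{v}\}\ge1-\varepsilon, \tag{1.3}$$

where $m/c-1<v<0$. They ask for the best choice of $K(n)$ and suggest that large deviations may be relevant. We answer this question at the level of exponents.

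To do so we attach an exponent to every landscape $V\in\mathbb R^{\mathbf X}$ that the sample might produce. Let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest value of $V$ on the path, endpoints included. Put $H(x,E)=\min_{y\in E}H(x,y)$. The depth of $x$ is

$$D(x)=H(x,\{V<V(x)\})-V(x),$$

which is infinite at global minima. The states in $R_c=\{D\ge c\}$ are called *traps*. With $R=R_c$, define

$$\ell(x)=H(x,R),\qquad \Gamma(x)=\min\sum_{i=1}^k(\ell(x_i)-\ell(x_{i-1}))^+,$$

where the minimum is over all paths $x_0,\ldots,x_k$ with $x_0\in R$ and $x_k=x$. Then set

$$W_c^V(x)=\Gamma(x)-(\ell(x)-V(x)). \tag{1.4}$$

Thus $\ell$ is the landscape obtained by filling the wells that contain no trap. The term $\Gamma(x)$ measures the flow reaching $x$ from the traps, and $\ell(x)-V(x)$ measures the time this flow spends at $x$.

The same construction with $R=R_{c+}=\{D>c\}$ defines $W_{c+}^V$. The two functions agree unless $c$ is one of the depths. We write $W(A)=\min_AW$.

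**Lemma 1.1.** *Let $(R,W)$ be $(R_c,W_c^V)$ or $(R_{c+},W_{c+}^V)$.*

(a) *$0\le\ell-V\le c$, and the second inequality is strict for $R_c$.*

(b) *$V(x)-\max_RV\le W(x)\le V(x)-\min V$.*

(c) *$W_c^V$ vanishes on $R_c$ and is positive elsewhere.*

**Proof.** From $x\notin R_c$ a lower state can be reached along a path that stays below $V(x)+c$. Repeating this leads to $R_c$. The same holds for $R_{c+}$ with weak inequalities, which gives (a).

Follow a path from $x$ to $R$ of height $\ell(x)$ until it reaches $R$ or $\ell$ first drops, and repeat from that point. This produces a path to some $z\in R$ along which $\ell$ does not increase. Reversing it gives $\Gamma(x)\le\ell(x)-V(z)$, hence the upper bound in (b). If instead $z$ is the start of an optimal path for $\Gamma(x)$, then

$$\Gamma(x)\ge H(z,x)-V(z)\ge\ell(x)-V(z),$$

which gives the lower bound.

Clearly $W=0$ on $R$. Let $x\notin R_c$, and let $z$ be the start of an optimal path. If $V(z)<V(x)$, the last display gives $W(x)>0$. Otherwise $H(z,x)\ge V(z)+c$, since a lower path to $x$, continued to a state below $x$, would give $D(z)<c$. Hence $\Gamma(x)\ge c>\ell(x)-V(x)$. $\square$

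Let $\mathbf X^*$ be the set of minimizers of $U$. Hajek's constant is $m_0=\max_x\{H(x,\mathbf X^*)-U(x)\}$, computed for $V=U$. It satisfies $m_0\le m$.

Let $\Lambda(\theta)=\log\mathbf Ee^{\langle\theta,U_1\rangle}$ and $I(V)=\sup_\theta\{\langle\theta,V\rangle-\Lambda(\theta)\}$. Some of our statements use the following hypotheses.

**(H1)** The vectors $U_k$ are i.i.d., $\Lambda$ is finite everywhere, and $\{I<\infty\}$ is open.

**(H2)** $K(n-\lceil n^\alpha\rceil)/K(n)\to1$ for every $\alpha\in(0,1)$.

The coordinates of $U_1$ may be dependent. The openness condition holds whenever $U_1$ has a density, because $\{I<\infty\}$ is then the interior of the convex hull of the support. Hypothesis (H2) holds for every regularly varying $K$.

Finally, for $b\ge0$ and $\kappa>0$, put

$$J(b)=\inf\{I(V):W_c^V(A)\le b\},\qquad \mathcal E(c,\kappa)=\inf_V\Big\{\kappa I(V)+\frac1cW_c^V(A)\Big\}.$$

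The function $J$ is nonincreasing, and $J(b-)$ denotes its left limit.

**Main Theorem.**

(1) *Almost surely, for every $x\in\mathbf X$,*

$$n^{-W_{c+}^U(x)/c-o(1)}\le Q_\omega(Y_n=x)\le n^{-W_c^U(x)/c+o(1)}.$$

*If $c>m_0$, then $p_n=n^{-\Delta/c+o(1)}$ almost surely. If $c<m_0$, then $\liminf Q_\omega(Y_n\notin\mathbf X^*)>0$ almost surely.*

(2) *Assume* (H1) *and* (H2). *For every $a>0$,*

$$\begin{aligned}-J(ca-)&\le\liminf_{n\to\infty}\frac{\log\mathbf P\{p_n\ge n^{-a}\}}{K(n)}\\&\le\limsup_{n\to\infty}\frac{\log\mathbf P\{p_j\ge j^{-a}\text{ for some }j\ge n\}}{K(n)}\le-J(ca).\end{aligned}$$

*Thus both quotients converge to $-J(ca)$ for all but countably many $a$. If $c>m_0$ and $a<\Delta/c$, then $J(ca)>0$.*

(3) *Assume* (H1) *and $K(n)/\log n\to\kappa\in(0,\infty)$. Then*

$$\mathbf Ep_n=n^{-\mathcal E(c,\kappa)+o(1)}. \tag{1.5}$$

(4) *Assume* (H1), (H2) *and $K(n)=o(\log n)$. Then $K(n)^{-1}\log\mathbf Ep_n\to-J(0)$.*

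**Remark 1.1.** Compared with (1.3), part (1) needs neither a variance nor a growth rate for $K$. It replaces $m$ by $m_0$, holds almost surely, and gives the exact exponent.

Gong et al. also allow slower schedules, with $\beta_n\to\infty$ and $0\le\beta_n-\beta_{n-1}\le1/cn$. For these, and $c>m_0$, the same proof gives $p_n\le e^{-(\Delta-o(1))\beta_n}$ almost surely.

Part (1) is close in spirit to the noiseless theory. The main new content is in parts (2)–(4).

**Remark 1.2.** Let $c>m_0$. By (1), the choice of $K$ has no effect on the almost sure exponent. By (2), it determines the confidence. If $J$ is finite, positive and continuous at $ca$, the speed $n^{-a}$ fails with a probability $\varepsilon_n$ satisfying

$$K(n)\sim\frac{\log(1/\varepsilon_n)}{J(ca)}.$$

For the overall probability of error $\mathbf Ep_n$, Corollary 2.8 shows that under (H1) the exponent $\Delta/c$ is attained exactly when $K(n)/\log n\to\infty$.

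**Remark 1.3.** Noise changes the best cooling constant. Take the path $1\sim2\sim3$ and $U=(0,h,\Delta)$ with $\delta<\Delta<h$, observed with independent $N(0,\sigma^2)$ errors. Then $m_0=h-\Delta$. We have $W_c^V(A)=0$ if $V(2)-V(3)\ge c$, and otherwise $W_c^V(A)=(\min\{V(2),V(3)\}-V(1))^+$. Shifting a difference of two coordinates by $u$ costs $u^2/(4\sigma^2)$. Hence, if $c\kappa\Delta\ge2\sigma^2$,

$$\mathcal E(c,\kappa)=\min\Big\{\frac{\kappa\,((c-m_0)^+)^2}{4\sigma^2},\ \frac\Delta c-\frac{\sigma^2}{c^2\kappa}\Big\}.$$

The first term comes from samples that turn state 3 into a trap. Without noise the exponent improves as $c\downarrow m_0$, whereas here it tends to zero. As $\kappa\to\infty$, the best constant is $c=m_0+(2\sigma+o(1))\sqrt{\Delta/(m_0\kappa)}$.

## 2. Proof of the Main Theorem

We first study chains whose energy stays near a fixed $V$ but otherwise varies arbitrarily in time. Order of magnitude estimates for such chains go back to Tsitsiklis (1989), and the underlying picture of nested wells to Freidlin and Wentzell (1984). We need the explicit exponent (1.4) and uniformity under perturbations of size $e^{\epsilon\beta}$, so we give full proofs. The idea of balancing flows across cuts is taken from Connors and Kumar (1989).

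Fix $V$. A Markov chain with law $Q$, any initial distribution and transition matrices $q_1,q_2,\ldots$ is *$(\beta,\epsilon)$-admissible* if $q_k\le q_0$ off the diagonal and

$$e^{-\epsilon\beta}\le q_k(x,y)\,e^{\beta(V(y)-V(x))^+}\le e^{\epsilon\beta}\qquad(x\sim y,\ k\ge1).$$

This class is closed under time shifts. A chain that is admissible on a finite interval is extended by repeating its last matrix.

The next four statements hold for all admissible chains once $\beta$ exceeds a threshold that does not depend on the chain. Constants in $O(\cdot)$ depend only on $N$. We write $\tau_E=\min\{k\ge0:Y_k\in E\}$, $\partial C$ for the set of neighbours of $C$ outside $C$, and $\|\cdot\|$ for the supremum norm.

**Lemma 2.1.** (a) *Let $\emptyset\ne B\subsetneq\mathbf X$ and $d(B)=\max_{y\in B}\{H(y,B^c)-V(y)\}$. There is a positive integer $s\le e^{\beta(d(B)+O(\epsilon))}$ such that $Q(\tau_{B^c}>k)\le2^{-\lfloor k/s\rfloor}$ for all $k$ and all admissible chains.*

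(b) *Let $C$ be connected, $V\ge\lambda$ on $\partial C$, and $Y_0\in C$. Then*

$$Q(\tau_{C^c}\le T)\le e^{O(\epsilon)\beta}\big(Te^{-\beta(\lambda-\min_CV)}+e^{-\beta(\lambda-\max_CV)}\big).$$

**Proof.** For a bounded stopping time $\sigma$, put

$$G(x)=\sum_kQ(Y_k=x,\,k<\sigma),\qquad F(x,y)=\sum_kQ(Y_k=x,\,Y_{k+1}=y,\,k<\sigma),$$

and $g=e^{\beta V}G$. We extend $G$ and $F$ additively to sets. For $x\sim y$, the flow $F(x,y)$ is within a factor $e^{\epsilon\beta}$ of $g(x)e^{-\beta(V(x)\vee V(y))}$. For every set $Z$,

$$F(Z,Z^c)-F(Z^c,Z)=Q(Y_0\in Z)-Q(Y_\sigma\in Z)\le1 .$$

We claim that, for all states $y$ and $z$,

$$g(y)\le e^{O(\epsilon)\beta}\big(g(z)+e^{\beta H(y,z)}\big). \tag{2.1}$$

Let $L=e^{3\epsilon\beta}$. We may assume $g(y)>L^Ng(z)$. Go down the values of $g$, starting from $g(y)$, until the first drop by a factor larger than $L$. The states above this drop form a set $Z$ with

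$$y\in Z,\qquad z\notin Z,\qquad \min_Zg\ge L^{-N}g(y),\qquad\min_Zg>L\max_{Z^c}g.$$

Comparing edge by edge gives $F(Z^c,Z)\le F(Z,Z^c)/2$, so $F(Z,Z^c)\le2$. A path from $y$ to $z$ of height $H(y,z)$ contains an edge leaving $Z$. Hence $L^{-N}g(y)e^{-\beta(H(y,z)+\epsilon)}\le2$, which proves (2.1).

For (a), take $\sigma=\tau_{B^c}\wedge T$, so that $g=0$ on $B^c$, and let $T\to\infty$. By (2.1), the mean of $\tau_{B^c}$ is at most $e^{\beta(d(B)+O(\epsilon))}$. Now apply Markov's inequality and the Markov property.

For (b), take $\sigma=\tau_{C^c}\wedge T$ and let $z$ minimize $V$ on $C$. Then $g(z)\le Te^{\beta V(z)}$, and $H(y,z)\le\max_CV$ for $y\in C$. Insert (2.1) into $Q(\tau_{C^c}\le T)=F(C,C^c)$. $\square$

**Proposition 2.2.** *There is $t\in(0,c)$, depending on $V$, with the following property. For every $\eta>0$ there is $\epsilon>0$ such that, for large $\beta$, all $(\beta,\epsilon)$-admissible chains satisfy*

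$$Q(Y_T=x)\le e^{-\beta(W_c^V(x)-\eta)}\qquad(x\in\mathbf X,\ T\ge e^{\beta t}).$$

**Proof.** Write $R=R_c$ and $W=W_c^V$. By Lemma 1.1(a) we can choose $\max(\ell-V)<t'<t<c$. Put $T_\beta=\lceil e^{\beta t'}\rceil$. Let $M_j(\beta,x)$ be the supremum of $Q(Y_T=x)$ over all $T\ge jT_\beta$ and all $(\beta,1/j)$-admissible chains. It decreases in $j$, so we may define

$$w(x)=\lim_{j\to\infty}\liminf_{\beta\to\infty}\big(-\beta^{-1}\log M_j(\beta,x)\big)\in[0,\infty].$$

It suffices to prove $w\ge W$.

*Step 1: an inequality for sets without traps.* Let $\emptyset\ne B\subset R^c$, so that $d(B)<t'$. Take a $(\beta,1/(j+1))$-admissible chain and $T\ge(j+1)T_\beta$. If $Y_T\in B$, then either the chain spent the last $T_\beta$ steps in $B$, or it made a last entrance into $B$ during those steps. By Lemma 2.1(a),

$$Q(Y_T\in B)\le2^{-\lfloor T_\beta/s\rfloor}+2s\sum_{y\notin B,\ y'\in B,\ y\sim y'}M_j(\beta,y)\,e^{-\beta((V(y')-V(y))^+-1/j)},$$

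where $s\le e^{\beta(d(B)+O(1/j))}$. For large $j$ the first term is superexponentially small in $\beta$. Therefore

$$\min_Bw+d(B)\ge\min_{y\notin B,\ y'\in B,\ y\sim y'}\{w(y)+(V(y')-V(y))^+\}. \tag{2.2}$$

*Step 2: facts about edges.* Let $y\sim y'$. Any function of the form $h=H(\cdot,E)$ satisfies $V(y')\le h(y')\le h(y)\vee V(y')$, and likewise with $y$ and $y'$ exchanged. Consequently

$$h(y)\ne h(y')\ \Longrightarrow\ h(y)\vee h(y')=V(y)\vee V(y'). \tag{2.3}$$

Put $\phi=W-V=\Gamma-\ell$. The definition of $\Gamma$ gives

$$\phi(y')+\ell(y')\le\phi(y)+\big(\ell(y)\vee\ell(y')\big). \tag{2.4}$$

In particular, $\phi(y)=\phi(y')$ whenever $\ell(y)=\ell(y')$.

*Step 3: a maximum principle.* Put $u=W-w$ and suppose that $u^*=\max u>0$. The set $B_0=\{u=u^*\}$ does not meet $R$, so $h=H(\cdot,B_0^c)$ satisfies $h\le\ell$. Let $\gamma=\min_{B_0}(\phi+h)$. Among the points of $B_0$ attaining $\gamma$, let $B$ consist of those at which $h$ is largest.

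On $B$ we have $w=\gamma-u^*-(h-V)$, and $d(B)\le\max_B(h-V)$. So the left side of (2.2) is at most $\gamma-u^*$.

Consider an edge $y\sim y'$ with $y\notin B$ and $y'\in B$, and put $v=V(y)\vee V(y')$. Its term on the right of (2.2) equals $\phi(y)+v-u(y)$. We show that this exceeds $\gamma-u^*$, which contradicts (2.2).

Suppose first that $y\notin B_0$. Then $u(y)<u^*$, so we only need $\phi(y)+v\ge\gamma=\phi(y')+h(y')$. If $\ell(y)=\ell(y')$, this follows from $\phi(y)=\phi(y')$ and $h(y')\le v$. Otherwise (2.3) and (2.4) give $\phi(y)+v\ge\phi(y')+\ell(y')\ge\gamma$.

Suppose now that $y\in B_0\setminus B$. We need $\phi(y)+v>\gamma$. If $h(y)>v$, then also $\ell(y)>v$. By (2.3), the functions $h$ and $\ell$, and hence $\phi$, would agree at $y$ and $y'$, forcing $y\in B$. Thus $h(y)\le v$, and

$$\phi(y)+v\ge\phi(y)+h(y)\ge\gamma .$$

If equality held throughout, $y$ would attain $\gamma$, and $h(y')\le h(y)\vee V(y')=v=h(y)$. This again forces $y\in B$. $\square$

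The matching lower bound requires two more lemmas.

**Lemma 2.3.** *Let $C$ be connected, with $V\le\lambda$ on $C$ and $V\ge\lambda$ on $\partial C$. Let $z$ minimize $V$ on $C$, and put $t_0=\lambda-V(z)$. If $0<\epsilon\le\eta<t_0/2$ and $Y_0\in C$, then*

$$Q\big(\tau_z\le e^{\beta(t_0-\eta)},\ \tau_z<\tau_{C^c}\big)\ge e^{-O(\eta)\beta}.$$

**Proof.** Put $\rho=e^{-\beta(t_0-2\eta)}$ and $\tau=\tau_{C^c}$. Define

$$G(x)=\sum_k(1-\rho)^kQ(Y_k=x,\,k<\tau),$$

$$F(x,y)=\sum_k(1-\rho)^{k+1}Q(Y_k=x,\,Y_{k+1}=y,\,k<\tau),$$

and $g=e^{\beta V}G$. For $x\sim y$, the flow $F(x,y)$ is within a factor $e^{2\eta\beta}$ of $g(x)e^{-\beta(V(x)\vee V(y))}$. For nonempty $Z\subset C$ we have

$$\rho G(Z)+F(Z,C^c)+F(Z,C\setminus Z)=Q(Y_0\in Z)+F(C\setminus Z,Z)$$

and

$$\rho G(Z)+F(Z,C^c)\le e^{-\beta(\lambda-3\eta)}\max_Zg .$$

The choice $Z=C$ gives $\max_Cg\ge e^{\beta(\lambda-3\eta)}$.

Suppose that $\min_{C\setminus Z}g>e^{6\eta\beta}\max_Zg$ for some nonempty $Z\subsetneq C$. Comparing edge by edge gives $F(Z,C\setminus Z)\le F(C\setminus Z,Z)/2$. Since $C$ is connected,

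$$\tfrac12e^{-\beta(\lambda+2\eta)}\min_{C\setminus Z}g\le\tfrac12F(C\setminus Z,Z)\le e^{-\beta(\lambda-3\eta)}\max_Zg,$$

which is impossible for large $\beta$. Hence $g(z)\ge e^{-6N\eta\beta}\max_Cg$, and so $\rho G(z)\ge e^{-(6N+1)\eta\beta}$.

On the other hand, $\rho G(z)\le E_Q[(1-\rho)^{\tau_z};\tau_z<\tau]$. This is at most the probability in the statement plus $\exp(-e^{\eta\beta})$. $\square$

**Lemma 2.4.** *Let $V$ be nonconstant and $0<t<D(z)$. For every $\eta>0$ there is $\epsilon>0$ such that, for large $\beta$, all $(\beta,\epsilon)$-admissible chains started at $z$ satisfy*

$$Q(Y_T=z)\ge e^{-\eta\beta}\qquad(2N\le T\le e^{\beta t}).$$

**Proof.** Call $t>0$ good if the conclusion holds for it. Every positive number below a good one is good. Let $t_0$ be the supremum of the good numbers, or $0$ if there are none, and suppose $t_0<D(z)$.

Let $C$ be the component of $z$ in $\{V\le V(z)+t_0\}$. Then $z$ minimizes $V$ on $C$. Choose $t>t_0$ such that $V>V(z)+t$ on $\partial C$. By Lemma 2.1(b), for small $\epsilon$ the chain stays in $C$ up to time $e^{\beta t}$ with probability at least $1/2$. We show that $t$ is good, which is a contradiction.

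If $t_0=0$, then $V$ is constant on $C$, so $C\ne\mathbf X$ and some $x\in C$ has a higher neighbour $x'$. For small $\epsilon$,

$$q_k(x,x)\ge q_0(x,x')-q_k(x,x')\ge q_0(x,x')/2.$$

From any point of $C$ the chain can walk to $x$, wait there, and walk to $z$, in exactly $2N$ steps and with probability at least $e^{-O(\epsilon)\beta}$. Apply this at time $T-2N$.

If $t_0>0$, take a small $\eta'>0$ and put $s=\lfloor e^{\beta(t_0-\eta')}\rfloor$. Since $t_0-\eta'/2$ is good, for small $\epsilon$ the return probability is at least $e^{-\eta'\beta}$ at all times in $[2N,s+2N]$. Now let $s+2N<T\le e^{\beta t}$. At time $T-s-2N$ the chain is in $C$ with probability at least $1/2$. By Lemma 2.3 it then hits $z$ within $s$ steps with probability at least $e^{-O(\eta')\beta}$, and the time remaining lies in $[2N,s+2N]$. Hence $Q(Y_T=z)\ge e^{-O(\eta')\beta}$, where $\eta'$ is arbitrarily small. $\square$

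**Proposition 2.5.** *Assume* (1.1). *Let $Q$ be the law of the chain* (1.2) *with $S_{K(n)}$ replaced by deterministic energies $V_n\to V$, where $V$ is nonconstant. Then, for every $x$,*

$$e^{-\beta_n(W_{c+}^V(x)+o(1))}\le Q(Y_n=x)\le e^{-\beta_n(W_c^V(x)-o(1))}.$$

*Moreover, if $D(z)>c$ and $C_z$ is the component of $z$ in $\{V\le V(z)+c\}$, then $\liminf Q(Y_n\in C_z)>0$.*

**Proof.** For every $\epsilon>0$ and all large $n$, the chain is $(\beta_n,\epsilon)$-admissible on $[n/2,2n]$. Also $e^{\beta_nt}=o(n)$ for $t<c$. These two facts and Proposition 2.2 give the upper bound. They hold for the slower schedules of Remark 1.1 as well.

For the lower bound, take $R=R_{c+}$ and put

$$w(x)=\limsup_n\big(-\beta_n^{-1}\log Q(Y_n=x)\big),\qquad f=w-V .$$

A single step of the chain shows that

$$w(y')\le w(y)+(V(y')-V(y))^+\qquad(y\sim y'). \tag{2.5}$$

*Step 1: $w=0$ on $R$.* Let $D(z)>c$. Then $z$ minimizes $V$ on $C_z$, and $V>V(z)+c$ on $\partial C_z$. By Lemma 2.1(b) there is $\alpha>0$ such that, for large $n$, a chain in $C_z$ at time $n$ leaves it by time $2n$ with probability at most $n^{-\alpha}$. These bounds are summable over dyadic intervals. Since the chain is in $C_z$ with positive probability at arbitrarily late times, $\liminf Q(Y_n\in C_z)>0$.

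Let $s=\lfloor e^{\beta_n(c-\eta)}\rfloor=o(n)$. Apply Lemma 2.3 from time $n-s-2N$ with $\lambda=V(z)+c$, and then Lemma 2.4 with $t=c$. This gives $w(z)\le O(\eta)$, so $w(z)=0$. By (2.5), $w$ is finite everywhere.

*Step 2: accumulation at the bottom of a well.* Let $C$ be a component of $\{V<\lambda\}$, and let $z$ minimize $V$ on $C$. Suppose $t_0=\lambda-V(z)\le c$, and let $y\in\partial C$. We claim that

$$f(z)\le w(y)-\lambda. \tag{2.6}$$

Write $\beta=\beta_n$ and $s=\lfloor e^{\beta(t_0-\eta)}\rfloor=o(n)$, with $\eta$ small and then $\epsilon$ sufficiently small. For each integer $T\in[2s,3s)$, consider the event that $Y_{n-T-1}=y$, that the chain is in $C$ throughout $[n-T,n]$, and that $Y_n=z$. These $s$ events are disjoint.

The step from $y$ into $C$ has probability at least $e^{-\epsilon\beta}$. By Lemma 2.3, the chain then reaches $z$ within $s$ steps, without leaving $C$, with probability at least $e^{-O(\eta)\beta}$. Between $s$ and $3s$ steps remain. Since $D(z)\ge t_0$, Lemma 2.4 shows that they end at $z$ with probability at least $e^{-\eta\beta/4}$. By Lemma 2.1(b), they include an exit from $C$ with probability at most $e^{-\eta\beta/2}$.

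Summing over $T$ gives $w(z)\le w(y)-t_0+O(\eta)$, which proves (2.6).

*Step 3: in the setting of Step 2, $f\le w(y)-\lambda$ on all of $C$.* We use induction on $|C|$. By (2.6) it is enough to show that $f(x')\le f(x)$ for neighbours $x,x'\in C$. If $V(x')\ge V(x)$, this is (2.5). Otherwise $x'$ lies in a component $C'\subsetneq C$ of $\{V<V(x)\}$, with $x\in\partial C'$ and $V(x)-\min_{C'}V\le c$. The induction hypothesis gives $f(x')\le w(x)-V(x)=f(x)$.

*Step 4: conclusion.* We show that, for $y\sim y'$,

$$f(y')+\ell(y')\le f(y)+\big(\ell(y)\vee\ell(y')\big). \tag{2.7}$$

If $V(y')\ge V(y)$, this follows from (2.5). Otherwise put $\lambda=\ell(y')\wedge V(y)$. We claim that $f(y')\le w(y)-\lambda$.

If $\lambda=V(y')$, the claim is (2.5). If $\lambda>V(y')$, let $C$ be the component of $y'$ in $\{V<\lambda\}$, so that $y\in\partial C$. For $x\in C$ we have $\ell(y')\le H(y',x)\vee\ell(x)$ and $H(y',x)<\lambda\le\ell(y')$. Thus $\ell(x)\ge\lambda$, and $\lambda-V(x)\le c$ by Lemma 1.1(a). Step 3 now proves the claim.

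It follows that $f(y')+\ell(y')\le f(y)+(V(y)\vee\ell(y'))$, which gives (2.7).

So $f+\ell$ vanishes on $R$ and increases by at most $(\ell(y')-\ell(y))^+$ along each edge. Therefore $f+\ell\le\Gamma$, that is, $w\le W_{c+}^V$. $\square$

We turn to the observations. In the next two lemmas the vectors $U_k$ are i.i.d. and $\Lambda$ is finite, but $\{I<\infty\}$ need not be open. We use two classical facts.

First, by Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2), $I$ is convex, has compact level sets and vanishes only at $U$, and

$$\limsup_k k^{-1}\log\mathbf P\{S_k\in F\}\le-\inf_FI\qquad\text{for closed }F.$$

Second, if $I(V)<\infty$, there is a law with mean $V$ whose relative entropy with respect to the law of $U_1$ equals $I(V)$ (Dupuis and Ellis, 1997, Section 6.2).

**Lemma 2.6.** *Assume* (H2), *and fix $V$ and $\eta>0$. Every sufficiently small open ball $\mathcal B$ centred at $V$ has the following property. For each $r>0$ there are events $\Omega_k$, with $\mathbf P(\Omega_k)\le e^{-rk}$ for large $k$, such that for all large $n$*

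$$p_n\le e^{-\beta_n(W_c^V(A)-\eta)}\quad\text{on }\{S_{K(n)}\in\mathcal B\}\setminus\Omega_{K(n)}.$$

**Proof.** Take $t$ from Proposition 2.2 and $\alpha\in(t/c,1)$. By that proposition, for small $\rho>0$ and large $n$, the asserted bound holds whenever

$$\|S_{K(j)}-V\|\le4\rho\qquad(n-\lceil n^\alpha\rceil\le j\le n). \tag{2.8}$$

Let $\mathcal B$ have radius $\rho$, and put $\Omega_k=\{\sum_{(1-\xi)k<j\le k}\|U_j\|>\rho k\}$. With $u=(r+2)/\rho$,

$$\mathbf P(\Omega_k)\le e^{-(r+2)k}\big(\mathbf Ee^{u\|U_1\|}\big)^{\xi k+1}.$$

For small $\xi>0$ this is at most $e^{-rk}$ when $k$ is large. We also require $\xi\le1/2$ and $\xi(\|V\|+\rho)\le\rho/2$.

On $\{S_k\in\mathcal B\}\setminus\Omega_k$, for $(1-\xi)k\le k'\le k$,

$$\|S_{k'}-S_k\|=\frac1{k'}\Big\|(k-k')S_k-\sum_{k'<j\le k}U_j\Big\|\le3\rho .$$

Taking $k=K(n)$ and using (H2) gives (2.8). $\square$

**Lemma 2.7.** *Let $I(V)<\infty$. There is a law $\tilde{\mathbf P}$ for the observations under which $S_k\to V$ almost surely, and such that*

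$$\mathbf P(E_n)\ge e^{-(I(V)+o(1))K(n)}$$

*whenever $E_n\in\sigma(U_1,\ldots,U_{K(n)})$ and $\liminf\tilde{\mathbf P}(E_n)>0$. In particular, if $V$ is nonconstant and $b>W_{c+}^V(A)$, then*

$$\mathbf P\{p_n\ge e^{-b\beta_n}\}\ge e^{-(I(V)+o(1))K(n)}. \tag{2.9}$$

**Proof.** This is the usual change of measure. Let $\nu$ be the law of $U_1$, and let $\tilde\nu$ have mean $V$ and relative entropy $I(V)$. Under $\tilde{\mathbf P}$ let the $U_k$ be i.i.d. with law $\tilde\nu$. Put $L_k=\sum_{j\le k}\log(d\tilde\nu/d\nu)(U_j)$. Then $L_k/k\to I(V)$ almost surely under $\tilde{\mathbf P}$, and $\mathbf P(E_n)\ge\tilde{\mathbf E}[e^{-L_{K(n)}};E_n]$. This gives the first assertion.

The variable $p_n$ depends only on the first $K(n)$ observations. By Proposition 2.5, $\tilde{\mathbf P}\{p_n\ge e^{-b\beta_n}\}\to1$, and (2.9) follows. $\square$

**Proof of the Main Theorem.** (1) Since $A\neq\emptyset$, $U$ is nonconstant. By the strong law, $S_{K(n)}\to U$ almost surely, so Proposition 2.5 gives the two bounds.

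If $c>m_0$, then $R_c=R_{c+}=\mathbf X^*$, and Lemma 1.1(b) gives $W_c^U=W_{c+}^U=U-\min U$. If $c<m_0$, Lemma 1.1(a) shows that $R_{c+}$ contains some $z\notin\mathbf X^*$. The set $C_z$ does not meet $\mathbf X^*$, and the last assertion of Proposition 2.5 applies.

For the remaining parts we use the following consequence of (H1). If $I(V)<\infty$, there are nonconstant landscapes $V_s$ such that

$$I(V_s)\to I(V),\qquad W_{c+}^{V_s}(A)\to W_c^V(A)\qquad(s\downarrow0). \tag{2.10}$$

Indeed, the convex function $I$ is continuous on the open set $\{I<\infty\}$. For nonconstant $V$, take $V_s=(1+s)V$. For small $s$, the set $R_{c+}$ of $V_s$ is the set $R_c$ of $V$, so $W_{c+}^{V_s}=(1+s)W_c^V$. For constant $V$, take $V_s=V-s1_{\{z\}}$ with $z\in A$. Both exponents in (2.10) are then zero.

(2) We have $J(ca-)=\inf\{I(V):W_c^V(A)<ca\}$, so the lower bound follows from (2.9) and (2.10).

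For the upper bound, let $0<r<J(ca)$. On the compact set $\{I\le r\}$ we have $W_c^V(A)>ca$. Cover this set by finitely many balls from Lemma 2.6, choosing $\eta<W_c^V(A)-ca$ at each centre $V$. Let $\mathcal B$ be the union of the balls, and $\Omega_k$ the union of their exceptional events. For large $n$,

$$\{p_j\ge j^{-a}\text{ for some }j\ge n\}\subset\bigcup_{k\ge K(n)}\big(\{S_k\notin\mathcal B\}\cup\Omega_k\big).$$

By Cramér's theorem the right side has probability at most $e^{-(r-o(1))K(n)}$. Let $r\uparrow J(ca)$.

Now let $c>m_0$ and let $V$ be close to $U$. From every $x\notin\mathbf X^*$, a path staying below $V(x)+c$ leads to $\mathbf X^*$, where $V$ is smaller than $V(x)$. So the traps of $V$ lie in $\mathbf X^*$, and Lemma 1.1(b) gives

$$W_c^V(A)\ge\Delta-2\|V-U\|.$$

Since $I$ is bounded away from zero outside each neighbourhood of $U$, we get $J(b)>0$ for $b<\Delta$.

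(3) Here (H2) holds automatically. By (2.9) and (2.10), for every $V$ with $I(V)<\infty$,

$$\mathbf Ep_n\ge n^{-\kappa I(V)-W_c^V(A)/c-o(1)}.$$

For the converse, fix $\eta>0$ and $r>\mathcal E(c,\kappa)/\kappa$. Cover $\{I\le r\}$ by finitely many balls $\mathcal B_i$ from Lemma 2.6, with centres $V_i$ in this set. By lower semicontinuity we may take them so small that $I\ge I(V_i)-\eta$ on the closure of $\mathcal B_i$. Lemma 2.6 and Cramér's theorem give

$$\mathbf Ep_n\le n^{-\kappa r+o(1)}+\sum_in^{-\kappa(I(V_i)-\eta)-(W_c^{V_i}(A)-\eta)/c+o(1)}.$$

Letting $\eta\downarrow0$ proves (1.5).

(4) Let $0<r<J(0)$. Then $W_c^V(A)>0$ on $\{I\le r\}$. The same covering argument gives $b>0$ such that

$$\mathbf Ep_n\le e^{-b\beta_n}+e^{-(r-o(1))K(n)}.$$

Since $K(n)=o(\beta_n)$, the upper bound follows.

Conversely, let $I(V)<\infty$ and $W_c^V(A)=0$. By Lemma 1.1(c), $V$ has a trap $z\in A$. Put $V'=V-s1_{\{z\}}$ with $s>0$ small, and let $C$ be the component of $z$ in $\{V'\le V'(z)+c\}$.

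Every $y\in C\setminus\{z\}$ is joined to $z$ by a path on which $V<V(z)+c$. Hence $V'(y)=V(y)\ge V(z)>V'(z)$. It follows that $V'$ is nonconstant and that, in the landscape $V'$, the state $z$ has depth greater than $c$ while all other points of $C$ have depth less than $c$.

Take $\tilde{\mathbf P}$ from Lemma 2.7 for $V'$. By Proposition 2.5 and Lemma 1.1(c), almost surely under $\tilde{\mathbf P}$,

$$\liminf Q_\omega(Y_n\in C)>0,\qquad Q_\omega(Y_n\in C\setminus\{z\})\to0 .$$

So there is $\pi>0$ with $\liminf\tilde{\mathbf P}\{p_n\ge\pi\}>0$. Lemma 2.7 gives $\mathbf Ep_n\ge\pi e^{-(I(V')+o(1))K(n)}$. Let $s\downarrow0$ and take the infimum over $V$. $\square$

**Corollary 2.8.** *Assume* (H1) *and $c>m_0$.*

(a) *$\mathbf Ep_n=n^{-\Delta/c+o(1)}$ if and only if $K(n)/\log n\to\infty$.*

(b) *If $\mathbf X^*=\{x^*\}$, then for all sufficiently large $\kappa$,*

$$\mathcal E(c,\kappa)=\min_{x\in A}\Big\{-\kappa\log\mathbf E\exp\Big(-\frac{U_1(x)-U_1(x^*)}{c\kappa}\Big)\Big\}.$$

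**Proof.** (a) Part (1) gives $\mathbf Ep_n\ge n^{-\Delta/c-o(1)}$ for every $K$.

Suppose $K(n)/\log n\to\infty$, and let $\eta>0$. By Proposition 2.2 there is $\rho>0$ such that, for large $n$, we have $p_n\le n^{-\Delta/c+\eta}$ unless $\|S_k-U\|\ge\rho$ for some $k\ge K(\lfloor n/2\rfloor)$. By Cramér's theorem, the probability of this exception decays faster than every power of $n$.

Suppose instead that $K(n)\le\kappa\log n$ along a subsequence. Let $x$ minimize $U$ on $A$, and put $V=U-s1_{\{x\}}$ with $0<s<\Delta$. By Lemma 1.1(b), $W_{c+}^V(A)\le\Delta-s$. Since $\{I<\infty\}$ is open, the covariance matrix of $U_1$ is nonsingular, so $I(V)\le Ms^2$ for some constant $M$ and small $s$. By (2.9), along the subsequence,

$$\mathbf Ep_n\ge n^{-\Delta/c+s/c-\kappa Ms^2-o(1)}.$$

For small $s$ we have $s/c-\kappa Ms^2>0$.

(b) On a neighbourhood of $U$ the only trap is $x^*$, so $W_c^V=V-V(x^*)$ there. Outside this neighbourhood, $\kappa I>\Delta/c\ge\mathcal E(c,\kappa)$ when $\kappa$ is large. For $\theta=(1_{\{x\}}-1_{\{x^*\}})/c$, convex duality gives

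$$\inf_V\{\kappa I(V)+\langle\theta,V\rangle\}=-\kappa\Lambda(-\theta/\kappa).$$

This infimum is attained at $\nabla\Lambda(-\theta/\kappa)$, which lies in the neighbourhood for large $\kappa$. Now minimize over $x\in A$. $\square$

The last corollary covers discrete and degenerate observations.

**Corollary 2.9.** *Let the vectors $U_k$ be i.i.d. with $\Lambda$ finite everywhere, let $q_0$ be aperiodic, and let $K(n)/\log n\to\kappa\in(0,\infty)$. Then* (1.5) *holds for all but countably many $c$.*

**Proof.** The proof of the upper bound in (1.5) did not use openness.

Inequality (2.9) now holds for constant $V$ as well. Indeed, if $V_n\to V$ with $V$ constant, the $n$th transition matrix dominates $e^{-o(\beta_n)}q_0$, and some power of $q_0$ is positive. Therefore $\mathbf Ep_n\ge n^{-\mathcal E_+(c,\kappa)-o(1)}$, where $\mathcal E_+$ is defined like $\mathcal E$ with $W_{c+}^V$ in place of $W_c^V$. In particular, $\mathcal E\le\mathcal E_+$.

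Let $c<c'$ and let $V$ be nonconstant. Choose $c<c_1<c_2<c'$ with $W_{c+}^V=W_{c_1}^V$ and $W_{c_2+}^V=W_{c'}^V$. Consider the chain with energy $V$ and $\beta_n=(\log n)/c_2$. Apply to it Proposition 2.2 with $c_1$ and Proposition 2.5 with $c_2$. Comparing the two bounds gives $W_{c+}^V\le W_{c'}^V$, an inequality which is trivial for constant $V$. Hence

$$c\,\mathcal E(c,\kappa)\le c\,\mathcal E_+(c,\kappa)\le c'\mathcal E(c',\kappa).$$

So $c\,\mathcal E(c,\kappa)$ is monotone in $c$, and $\mathcal E=\mathcal E_+$ at its points of continuity. $\square$

## 3. Unsolved problems

Part (1) of the theorem does not decide convergence at $c=m_0$. There the fluctuations of $\beta_n(S_{K(n)}-U)$ may compete with the lower order terms of $\beta_n$, and estimates with an error factor $e^{o(\beta_n)}$ are too coarse.

Parts (2)–(4) need exponential moments. With heavy tails, a single observation can move the sample mean a long way at a polynomial cost in probability, so the proof of Lemma 2.6 fails. We do not know the exact confidence in that case.

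Gong et al. (2001) also ask when the algorithm should be stopped. Part (2) gives a guarantee that is uniform over all later times, but it is asymptotic and involves the unknown law of $U_1$. A stopping rule that uses only the data and attains the exponent $J$ remains to be found.
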